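# A Short Proof of the FisherSFT Error Bound Using Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

FisherSFT (Deb et al., 2025) chooses sentences for fine-tuning a language model by greedily maximizing a log determinant. Its main theorem bounds the maximum prediction error by $\tilde O(dL/\sqrt n)$, for $n$ chosen sentences, $d$ features, and a vocabulary of size $L$. We give a short, self-contained proof of this theorem with explicit constants. The main idea is to give each vocabulary item a random sign, which turns the multinomial noise into binary noise. The proof needs no Hessian of the likelihood, no imported tail bound, and no union bound. It also removes a $\log L$ term from the guarantee.

## 1. Introduction

*Supervised fine-tuning (SFT)* of a language model is cheaper when it uses only part of a corpus. FisherSFT (Deb et al., 2025) chooses that part by treating the last layer of the model as a multinomial logistic regression and computing a greedy optimal design. Its guarantee, Theorem 4.3 of that paper, says that the fitted logits are accurate on every sentence of the corpus, chosen or not. All our references to that paper are to its arXiv version.

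The original proof works one vocabulary item at a time. It computes a $dL\times dL$ Hessian, bounds it below with a matrix inequality of Hajek et al. (2014), and takes a union bound over $L$ tail bounds for quadratic forms. We know of no other proof of the theorem. Appendix A reviews the neighboring results and credits the tools that we borrow.

We treat the whole vocabulary at once, in the Frobenius norm. The squared Frobenius norm of a matrix $G$ is the average of $\|Gr\|^2$ over sign vectors $r$. When $G$ is the gradient of the loss, $Gr$ depends on each observed token only through its sign. So the noise of an $L$-class problem can be bounded exactly as the noise of a two-class problem.

The paper contributes three things.

**(1)** Section 4 proves the theorem. The only probabilistic step is one chain of inequalities, display (8). The curvature of the loss comes from a scalar inequality. No lemma of Deb et al. is assumed.

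**(2)** Section 5 compares the two proofs. Besides being shorter, ours establishes the stated linear dependence on $L$, where the original calculation leaves an extra factor of $L$.

**(3)** Sections 2 and 3 spell out three conventions of the original analysis that its theorem statement leaves implicit. They concern the features, the estimator, and the regularizer. Appendix B shows that the statement fails if any one of them is dropped.

## 2. Problem Formulation

There are $N$ sentences. Sentence $i$ has $M_i$ positions, and $M=\max_i M_i$. Position $(i,j)$ carries a feature vector $x_{i,j}\in\mathbb R^d$ and a token $y_{i,j}\in[L]$. For $\Theta=(\theta_\ell)_{\ell\in[L]}\in\mathbb R^{d\times L}$, let $p(x;\Theta)$ be the probability vector with entries

$$
p_\ell(x;\Theta)=\frac{\exp(\theta_\ell^\top x)}{\sum_{k=1}^L\exp(\theta_k^\top x)} .
$$

**Model:** The features are fixed, and the tokens $y_{i,j}\sim p(x_{i,j};\Theta_*)$ are independent. This is the fixed-feature setting that Deb et al. announce in their Section 3.1 and use in their Lemma 4.6.

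**Estimator:** Given a set $\mathcal S$ of $n$ sentences, $\hat\Theta$ is any minimizer of

$$
\mathcal L_{\mathcal S}(\Theta)=-\frac1n\sum_{i\in\mathcal S}\sum_{j=1}^{M_i}\log p_{y_{i,j}}(x_{i,j};\Theta)
$$

over the compact convex set

$$
\mathcal B=\{\Theta:\ \|\theta_\ell\|\le1\text{ for all }\ell,\ \ \Theta\mathbf 1=0\}.
$$

Deb et al. assume in their Lemma 4.5 that the unconstrained minimizer lies in $\mathcal B$. It is then also a minimizer over $\mathcal B$, so our definition covers theirs.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_A^2=x^\top Ax$, and $\mathbf e_\ell$ for the $\ell$-th standard basis vector.

## 3. Algorithm

Let $A_i=\sum_{j}x_{i,j}x_{i,j}^\top$. The greedy design starts from $\mathcal S_0=\emptyset$ and $\Sigma_0=\sigma_0^2I_d$. In step $t=1,\dots,n$, the *gain* of sentence $i$ is

$$
g_t(i)=\log\det(\Sigma_{t-1}+A_i)-\log\det\Sigma_{t-1}
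=\log\det\big(I_d+\Sigma_{t-1}^{-1/2}A_i\Sigma_{t-1}^{-1/2}\big)\ge0 .
$$

Breaking ties by a fixed rule, the algorithm sets

$$
I_t=\operatorname*{argmax}_{i\notin\mathcal S_{t-1}}g_t(i),\qquad
\mathcal S_t=\mathcal S_{t-1}\cup\{I_t\},\qquad
\Sigma_t=\Sigma_{t-1}+A_{I_t}.
$$

It returns $\mathcal S=\mathcal S_n$. Both $\mathcal S$ and $\Sigma:=\Sigma_n$ depend only on the features, so they are not random.

Algorithm 1 of Deb et al. is the case $\sigma_0=1$, and their Appendix C treats $\sigma_0$ as a positive constant. We allow every $\sigma_0>0$ and track its effect.

## 4. Error Bound

The quantity to be bounded is the *maximum prediction error*

$$
\mathcal E=\max_{i\in[N]}\sum_{j=1}^{M_i}\big\|\Theta_*^\top x_{i,j}-\hat\Theta^\top x_{i,j}\big\| .
$$

The two assumptions are those of Deb et al.

**Assumption 4.1.** $\|x_{i,j}\|\le1$ for all $i,j$, and $\Theta_*\in\mathcal B$.

**Assumption 4.2.** For some $\kappa\ge1$, we have $g_t(i)\le\kappa\, g_t(I_t)$ for all $t\in[n]$ and $i\in\mathcal S_{t-1}$.

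To shorten the formulas, put

$$
\rho=\frac{\sigma_0^{-2}\log\big(1+\sigma_0^{-2}nM/d\big)}{\log(1+\sigma_0^{-2})}\cdot\frac{d\kappa}{n}.
$$

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for every $\sigma_0>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E\le 2M\Big(e^2L\sqrt{d+\log(1/\delta)}+\sigma_0\sqrt L\Big)\sqrt\rho . \tag{1}
$$

*In particular,*

$$
\mathcal E\le CMe^2L\sqrt{\frac{\sigma_0^{-2}\log\big(1+\sigma_0^{-2}nM/d\big)}{\log(1+\sigma_0^{-2})}}\sqrt{\frac{d\kappa\,(d+\log(L/\delta))}{n}}, \tag{2}
$$

*where one can take $C=3$ if $\sigma_0^2\le L(d+\log(L/\delta))$, and $C=2+\sigma_0$ in all cases.*

Inequality (2) is the bound of Deb et al. The range where $C=3$ always contains their choice $\sigma_0=1$. Up to a constant factor, it is the largest range on which (2) can hold with a universal $C$ (Appendix B).

### 4.1. Proof of Theorem 4.3

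Let $\Delta=\hat\Theta-\Theta_*$. Since $\Delta^\top x=(\Sigma^{1/2}\Delta)^\top\Sigma^{-1/2}x$, the Cauchy–Schwarz inequality gives

$$
\mathcal E\le M\,\underbrace{\|\Sigma^{1/2}\Delta\|_F}_{\text{I}}\ \underbrace{\max_{i,j}\|x_{i,j}\|_{\Sigma^{-1}}}_{\text{II}} . \tag{3}
$$

We bound the two terms with three lemmas, proved in Sections 4.2 to 4.4. The first handles term II.

**Lemma 4.4.** *For all $i\in[N]$ and $j\in[M_i]$, we have $\|x_{i,j}\|_{\Sigma^{-1}}^2\le\rho$.*

For term I, let $s=(i,j)$ range over the positions of the chosen sentences. Write $p_s=p(x_s;\Theta_*)$ and $\hat p_s=p(x_s;\hat\Theta)$, and define the noise matrix

$$
G=\Sigma^{-1/2}\sum_s x_s(\mathbf e_{y_s}-p_s)^\top\in\mathbb R^{d\times L}.
$$

**Lemma 4.5.** *For every $s$, we have $\|\Delta^\top x_s\|^2\le e^2L\,\langle\hat p_s-p_s,\Delta^\top x_s\rangle$.*

The gradient of $-\log p_y$ with respect to the logits is $p-\mathbf e_y$. The segment from $\hat\Theta$ to $\Theta_*$ lies in $\mathcal B$, so the derivative of the loss at $\hat\Theta$ in direction $-\Delta$ is nonnegative. That is, $\sum_s\langle\mathbf e_{y_s}-\hat p_s,\Delta^\top x_s\rangle\ge0$. Writing $D=\|\Sigma^{1/2}\Delta\|_F$, we get

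$$
\sum_s\langle\hat p_s-p_s,\Delta^\top x_s\rangle
\le\sum_s\langle\mathbf e_{y_s}-p_s,\Delta^\top x_s\rangle
=\operatorname{tr}(G^\top\Sigma^{1/2}\Delta)\le\|G\|_F\,D . \tag{4}
$$

The number $\sigma_0\|\Delta\|_F$ is at most $D$, because $\Sigma\succeq\sigma_0^2I_d$. It is also at most $2\sigma_0\sqrt L$, because the columns of $\Delta$ have norm at most $2$. So Lemma 4.5 and (4) give

$$
D^2=\sum_s\|\Delta^\top x_s\|^2+\sigma_0^2\|\Delta\|_F^2
\le\big(e^2L\|G\|_F+2\sigma_0\sqrt L\big)D . \tag{5}
$$

Thus term I is at most $e^2L\|G\|_F+2\sigma_0\sqrt L$, and only the noise remains.

**Lemma 4.6.** *With probability at least $1-\delta$, we have $\|G\|_F\le2\sqrt{d+\log(1/\delta)}$.*

Substituting into (3) proves (1). Inequality (2) follows with

$$
C=2+\frac{2e^{-2}\sigma_0}{\sqrt{L(d+\log(L/\delta))}},
$$

which is at most the stated value in each case. ∎

### 4.2. Proof of Lemma 4.4

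Let $x=x_{i,j}$ and $w=\|x\|^2_{\Sigma^{-1}}$. For each $t\in[n]$, the relations $\Sigma_{t-1}\preceq\Sigma$ and $xx^\top\preceq A_i$ give

$$
\log(1+w)\le\log\big(1+x^\top\Sigma_{t-1}^{-1}x\big)
=\log\frac{\det(\Sigma_{t-1}+xx^\top)}{\det\Sigma_{t-1}}
\le g_t(i)\le\kappa\,g_t(I_t). \tag{6}
$$

The last step is Assumption 4.2 if $i\in\mathcal S_{t-1}$, and the greedy rule otherwise. Sum over $t$. The gains telescope, and the AM–GM inequality for the eigenvalues of $\Sigma$, with $\operatorname{tr}\Sigma\le d\sigma_0^2+nM$, yields

$$
n\log(1+w)\le\kappa\log\det(\sigma_0^{-2}\Sigma)\le\kappa d\log\big(1+\sigma_0^{-2}nM/d\big).
$$

Finally $0\le w\le\sigma_0^{-2}$, so concavity of the logarithm gives $w\le\frac{\sigma_0^{-2}}{\log(1+\sigma_0^{-2})}\log(1+w)\le\rho$. ∎

### 4.3. Proof of Lemma 4.5

Drop the index $s$ and let $u=\Delta^\top x$. All logits lie in $[-1,1]$, so all entries of $p$ and $\hat p$ are at least $1/(e^2L)$. By the mean value theorem,

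$$
(a-b)(\log a-\log b)\ge\min(a,b)\,(\log a-\log b)^2\qquad(a,b>0).
$$

By the definition of the softmax, $\log\hat p-\log p=u+c\mathbf 1$ for some scalar $c$, with logarithms taken entrywise. Both $\hat p-p$ and $u$ are orthogonal to $\mathbf 1$, the latter because $\Delta\mathbf 1=0$. Applying the scalar inequality in each coordinate,

$$
\langle\hat p-p,u\rangle=\langle\hat p-p,\ \log\hat p-\log p\rangle
\ge\frac{\|u+c\mathbf 1\|^2}{e^2L}\ge\frac{\|u\|^2}{e^2L}. \tag{7}
$$

∎

### 4.4. Proof of Lemma 4.6

A random variable $Z\in\{\pm1\}$ satisfies $\psi(\lambda):=\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\lambda^2/2$ for all real $\lambda$ (Hoeffding, 1963). Indeed, $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $Z$ under a tilted law, hence at most $1$.

Draw $r$ uniformly from $\{\pm1\}^L$ and $z\sim\mathcal N(0,I_d)$, independently of each other and of the tokens. Then

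$$
z^\top Gr=\sum_s c_s\big(r_{y_s}-\langle p_s,r\rangle\big),\qquad c_s=z^\top\Sigma^{-1/2}x_s .
$$

Here $\sum_sc_s^2\le\|z\|^2$, because $\sum_sx_sx_s^\top\preceq\Sigma$. Given $r$ and $z$, the variables $r_{y_s}\in\{\pm1\}$ are independent, with means $\langle p_s,r\rangle$. Therefore

$$
\mathbb E\,e^{\|G\|_F^2/4}
\overset{(a)}{\le}\mathbb E\,e^{\|Gr\|^2/4}
\overset{(b)}{=}\mathbb E\,e^{z^\top Gr/\sqrt2}
\overset{(c)}{\le}\mathbb E\,e^{\|z\|^2/4}=2^{d/2}. \tag{8}
$$

Step (a) is Jensen's inequality, since $\|G\|_F^2=\mathbb E_r\|Gr\|^2$. Step (b) is the Gaussian identity $\mathbb E_z\,e^{z^\top v}=e^{\|v\|^2/2}$. Step (c) conditions on $r$ and $z$ and applies the bound on $\psi$ to each $r_{y_s}$, with $\lambda=c_s/\sqrt2$.

By Markov's inequality, with probability at least $1-\delta$,

$$
\|G\|_F^2\le2d\log2+4\log(1/\delta)\le4\big(d+\log(1/\delta)\big).
$$

∎

## 5. Comparison with the Original Proof

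Both proofs split the error into an estimation term and a design term. They differ as follows.

| Step | Deb et al. (2025) | This paper |
|---|---|---|
| Curvature | Kronecker-product Hessian, Taylor expansion, a cited matrix inequality, and a trace computation (Proposition B.1, Lemma 4.5) | A scalar inequality, (7) |
| Noise | A cited Bernstein-type bound for each column, then a union bound (Lemma 4.6) | One moment computation, (8) |
| Design | Two auxiliary lemmas, the Woodbury identity, concavity of $\log\det$, and telescoping (Lemma 4.4) | Comparison of a token with its sentence, (6), and telescoping |

The new argument also matters for the dependence on $L$. Lemma 4.5 of Deb et al. is stated with the factor $e^{-2\alpha}/L$, where $\alpha$ bounds the logits. Its proof in their Appendix C ends with $e^{-2\alpha}/L^2$, because passing from a sum of $L$ squared column norms to the square of their sum costs a factor of $L$. Carried through, this puts $L^2$ in (2).

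Switching to the Frobenius norm does not by itself repair this. The column-wise noise bound gives only $\|G\|_F^2=O(L(d+\log(L/\delta)))$, and so $L^{3/2}$ in (2). Random signs bound $\|G\|_F$ with no dependence on $L$, which gives the stated factor.

## 6. Conclusions

The FisherSFT error bound follows from a telescoping determinant, a scalar inequality for the logarithm, and one exponential moment. Lemmas 4.5 and 4.6 do not use the greedy rule. The bound on term I therefore holds for every selection method that looks only at the fixed features.

## A. Related Works

**Greedy design:** The bound (2), its assumptions, and the split into two terms are due to Deb et al. (2025). Kveton et al. (2025) use the same split and a similar diversity assumption for binary preference data. Lemma 4.4 is a shortened form of the argument in these two papers, which goes back to the elliptical potential lemma (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

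**Likelihood estimates:** Bounding the error of a constrained maximum likelihood estimate by the gradient at the true parameter is standard (Hajek et al., 2014; Zhu et al., 2023). So is combining first-order optimality with a lower bound on the slope of the link function (Filippi et al., 2010). Lemma 4.5 is a finite-difference counterpart of the Hessian bound of Hajek et al. Confidence sets for multinomial logistic bandits (Amani and Thrampoulidis, 2021; Lee et al., 2023) address the harder adaptive setting, and rely on Kronecker-product Hessians and self-concordance.

**Concentration:** Steps (b) and (c) of (8) are the Gaussian linearization used by Hsu et al. (2012). Mollenhauer and Schillings (2023) give a Hilbert-space tail bound of the same kind, in terms of the trace of a variance proxy. The identity in step (a) underlies the trace estimator of Hutchinson (1989). Splitting an alphabet into two classes appears in Weissman et al. (2003), who take a union bound over the splits. What we add is to average over the splits before linearizing, so that a scalar noise bound suffices and $L$ drops out.

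## B. Necessity of the Conventions

The examples below are not used in the proof. They show that the conventions of Sections 2 and 3 cannot simply be removed.

**The estimator must be constrained.** Take $N=n=M=1$, $x_{1,1}=\mathbf e_1$, an even $L\ge8$, and $\theta^*_\ell=(-1)^\ell\mathbf e_1$. Both assumptions hold with $\kappa=1$. With observed token $y$ and logits $u=\Theta^\top\mathbf e_1$, the loss is

$$
\log\Big(1+\sum_{\ell\ne y}e^{u_\ell-u_y}\Big).
$$

Its infimum over all $\Theta$ is $0$ and is not attained. So the unconstrained estimate does not exist.

**The constant cannot be uniform over all $\sigma_0$.** In the same example, minimize over $\mathcal B$. Then $u\in[-1,1]^L$ and $\sum_\ell u_\ell=0$. By strict convexity of the exponential, the optimal logits are $u_y=1$ and $u_\ell=-1/(L-1)$ for $\ell\ne y$. Hence, for every outcome,

$$
\mathcal E\ge\sqrt L-\|u\|\ge\sqrt L-\sqrt2\ge\sqrt L/2 .
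$$

For $\sigma_0\ge1$ we have $\rho\le2\sigma_0^{-2}$. So (2) can hold only if $\sigma_0^2\le8C^2e^4L(d+\log(L/\delta))$. This matches the range in Theorem 4.3 up to a constant factor.

**The features must not reveal the tokens to the selection rule.** Take $d=1$, $L=M=2$, $\sigma_0=1$, $\Theta_*=0$, and $N=3n$. Let $x_{i,1}=1$. Let $x_{i,2}=1$ if $y_{i,1}=1$, and $x_{i,2}=0$ otherwise. Then $A_i\in\{1,2\}$, so Assumption 4.2 holds with $\kappa=2$.

With probability tending to $1$, at least $n$ sentences begin with token $1$, and the algorithm chooses only such sentences. Their second tokens remain independent and uniform. The frequency of token $1$ among the chosen positions therefore tends to $3/4$, and $\hat\Theta\to(\tfrac12\log3,-\tfrac12\log3)$ in probability. The error stays bounded away from zero, while the right side of (2) tends to zero.
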